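# $(L_r,L_r,1)$-DECOMPOSITIONS BEYOND HALF THE KRUSKAL RANK: EXACT UNIQUENESS CONDITIONS AND BLIND SOURCE SEPARATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Govindarajan, Epperly, and De Lathauwer gave a sufficient condition for uniqueness of a non-degenerate $(L_r,L_r,1)$-decomposition whose mixing matrix has Kruskal rank at least $p$ and whose rank-one components are each shared by at most $p/2$ terms. We extend their theorem to components shared by up to $p-1$ terms, which is the largest possible range, and to rank-deficient factor matrices. Our condition depends only on the sparsity pattern. We prove that it is also necessary in a wide range of cases, including the original setting for every even $p\geqslant4$. For odd $p\geqslant7$, deciding uniqueness in the original setting is shown to be coNP-hard. In the blind separation of sums of exponentials, the results can nearly halve both the number of sensors and the duration of observation.

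**Key words.** block-term decompositions, sparse component analysis, blind source separation, Kruskal rank

**AMS subject classifications.** 15A69, 15A23, 05B35, 68Q17

## 1. Introduction

An $(L_r,L_r,1)$-decomposition [3] writes a tensor $\mathcal T\in\mathbb C^{I\times J\times K}$ as

$$\mathcal T=\sum_{r=1}^R H_r\otimes\boldsymbol m_r,\qquad \operatorname{rank}H_r=L_r>0,\quad \boldsymbol m_r\neq0. \tag{1.1}$$

In blind source separation (BSS), $H_r$ is the Hankel matrix of a source and $M=[\boldsymbol m_1\ \cdots\ \boldsymbol m_R]$ is the mixing matrix [4]. The number of sources and their ranks are often unknown, so one wants uniqueness statements that fix neither.

Govindarajan, Epperly, and De Lathauwer [9] obtained such a statement through sparse component analysis (SCA). They write $H_r=\sum_n\xi_{rn}\boldsymbol a_n\boldsymbol b_n^\top$ and consider representations with four properties: $A=[\boldsymbol a_n]$ and $B=[\boldsymbol b_n]$ have full column rank, $M$ has Kruskal rank at least $p$, $\Xi=(\xi_{rn})$ has no zero row and between one and $m=\lfloor p/2\rfloor$ nonzero entries per column, and $(M,\Xi)$ is non-degenerate. Their main result [9, Theorem 2.18] states that a representation with a *sufficiently rich* $\Xi$ is unique in this class.

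The bound $m\leqslant p/2$ is the familiar limit for uniqueness of a single sparse vector, and the proof in [9] relies on it throughout. This raises two questions. Is $p/2$ also the limit for the decomposition as a whole? And how far is richness from being necessary?

**1.1. Contributions.** Our main results are the following.

1. A uniqueness theorem for every sparsity level $m<p$ (Theorem 2.8(a)). It contains [9, Theorem 2.18], and neither $A$ nor $B$ needs to have full column rank. The range $m<p$ cannot be enlarged (Example 3.1).
2. A converse (Theorem 2.8(b)). In particular, our condition is necessary and sufficient whenever $2\leqslant m<p\leqslant2m$ and all columns of $\Xi$ have exactly $m$ nonzero entries. For $p=2m\geqslant 4$ this holds for all sparsity patterns.
3. An answer for every $p$ in the setting of [9] (section 2.5). Richness is necessary for even $p\geqslant4$. Another explicit criterion is exact for $p=5$. For odd $p\geqslant7$, no exact criterion can be tested in polynomial time unless $\mathrm P=\mathrm{NP}$.
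4. A recovery theorem for BSS (Theorem 3.3). For $N$ poles, each shared by at most $m$ sources, [9, Theorem 3.4] requires $K\geqslant2m$ sensors and $2N$ samples. Our theorem can apply with $K=m+1$ sensors, and with as few as $N+\lceil N/K\rceil$ samples.

**1.2. Related work.** Recovering a dictionary by intersecting subspaces spanned by the data goes back to Aharon, Elad, and Bruckstein [1] and to Georgiev, Theis, and Cichocki [8]. The latter paper considers sparsity $K-1$ with known $R$. Cohen and Gillis [2] gave a counterexample to its deterministic claim, and proved uniqueness for sparsity up to $R-1$ when $M$ has full column rank. Hillar and Sommer [11] and Garfinkle and Hillar [7] dispense with non-degeneracy. They instead bound the size of the competing dictionary and require many columns on each support. Sitharam, Tarifi, and Wang [15] study generic local uniqueness for prescribed supports. Peng, Kleinberg, and Garg [13] compare dictionaries of different sizes, given infinitely many data on every support. These results concern other candidate sets than ours, in which, as in [9], a competitor may have arbitrarily many columns. Tillmann [16] showed that finding a sparsest factorization is NP-hard, whereas our hardness result concerns the uniqueness of a given factorization.

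For tensors, uniqueness under constraints on the ranks $L_r$ is studied in [3, 4, 5]. Our treatment of rank-deficient $A$ and $B$ adapts an argument of Lovitz and Petrov [12].

**1.3. Outline.** Section 2 states and proves the main theorem and then specializes it to the setting of [9]. Section 3 treats BSS, and section 4 concludes. Supporting proofs and a further example are in the appendices.

**Notation.** We write $[n]=\{1,\dots,n\}$, $\#\mathcal I$ for cardinality, $\boldsymbol e_r$ for a unit vector, and $\odot$ for the Khatri–Rao product. The expression $[\![A,B,C]\!]=\sum_n\boldsymbol a_n\otimes\boldsymbol b_n\otimes\boldsymbol c_n$ is a canonical polyadic decomposition (CPD) if its number of terms is minimal. The inequality $\text{k-rank}\,M\geqslant p$ means that $M$ has at least $p$ columns and any $p$ of them are linearly independent.

The columns of $M$ are called *atoms*, and $V_{\mathcal I}=\operatorname{Im}M(:,\mathcal I)$. The support of the $n$th column $\boldsymbol\xi_n$ of $\Xi$ is $\mathcal S_n$, and $\mathcal S(\mathcal J)=\bigcup_{n\in\mathcal J}\mathcal S_n$. A *circuit* of a matrix is the index set of a minimal linearly dependent set of columns. A property is *generic* in an affine space if it holds outside the zero set of a nonzero polynomial.

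## 2. Uniqueness conditions for $(L_r,L_r,1)$-decompositions

We fix integers

$$1\leqslant m<p\leqslant K,\qquad 1\leqslant q<p.$$

They specify the sparsity ($m$), the Kruskal rank ($p$), and the level of non-degeneracy ($q$). The setting of [9] is $m=q=\lfloor p/2\rfloor$.

**2.1. Dictionary representations and uniqueness definitions.** Following [9], a *dictionary representation* of (1.1) consists of $A\in\mathbb C^{I\times N}$, $B\in\mathbb C^{J\times N}$, $M\in\mathbb C^{K\times R}$, and $\Xi\in\mathbb C^{R\times N}$ with $H_r=\sum_n\xi_{rn}\boldsymbol a_n\boldsymbol b_n^\top$. Then

$$\mathcal T=[\![A,B,C]\!],\qquad C:=M\Xi.$$

Two representations are *equivalent* if they give the same terms $H_r\otimes\boldsymbol m_r$ up to order. Two pairs $(M,\Xi)$ and $(\hat M,\hat\Xi)$ are equivalent if $\hat M=M\Pi$ and $\hat\Xi=\Pi^{-1}\Xi$ for a scaled permutation matrix $\Pi$.

**Definition 2.1** (non-degeneracy). A circuit of $C$ is *small* if it has at most $q+1$ elements. The pair $(M,\Xi)$ is *non-degenerate up to parameter $q$* if $\#\mathcal S(\mathcal J)=\#\mathcal J-1$ for every small circuit $\mathcal J$.

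This restates [9, Definition 2.16] (Lemma A.2), and it holds generically for every sparsity pattern (Lemma A.3). Comparing dimensions, it gives

$$\operatorname{Im}C(:,\mathcal J)=V_{\mathcal S(\mathcal J)}\quad\text{for every small circuit }\mathcal J. \tag{2.1}$$

**Definition 2.2** (admissibility and uniqueness). A representation $(A,B,M,\Xi)$ is *admissible* if

1. $[\![A,B,C]\!]$ is a CPD,
2. $\text{k-rank}\,M\geqslant p$,
3. $\Xi$ has no zero row, and $1\leqslant\#\mathcal S_n\leqslant m$ for all $n$, and
4. $(M,\Xi)$ is non-degenerate up to parameter $q$.

It is *unique* if it is equivalent to every admissible representation of the same tensor, with any number of terms. A pair $(M,\Xi)$ is admissible if it satisfies (2)–(4). It is unique if it is equivalent to every admissible pair with the same product.

By (2) and (3), $C$ has no zero column. If $A$ and $B$ have full column rank, the first two unfoldings of $\mathcal T$ therefore have rank $N$. In that case (1) holds, and the first two factors of every CPD of $\mathcal T$ have full column rank. For such tensors and $m=q=\lfloor p/2\rfloor$, our candidate set is exactly that of [9].

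**2.2. Uniqueness conditions for CPDs.** The matrix $C$ may have proportional columns, so we do not ask for an essentially unique CPD.

**Definition 2.3** (block uniqueness). A CPD $[\![A,B,C]\!]$ is *block unique* if every CPD $[\![\hat A,\hat B,\hat C]\!]$ of the same tensor can be reordered and rescaled so that $\hat C=C$ and

$$\sum_{n\in\mathcal G}\hat{\boldsymbol a}_n\otimes\hat{\boldsymbol b}_n\otimes\boldsymbol c_n=\sum_{n\in\mathcal G}\boldsymbol a_n\otimes\boldsymbol b_n\otimes\boldsymbol c_n \tag{2.2}$$

for each proportionality class $\mathcal G$ of columns of $C$.

Every essentially unique CPD is block unique. The next criterion, proved in section A.1, also allows proportional columns.

**Proposition 2.4.** *Suppose that $C$ has no zero column and that every nonempty $\mathcal J\subseteq[N]$ satisfies*

$$\operatorname{rank}A(:,\mathcal J)+\operatorname{rank}B(:,\mathcal J)+\operatorname{rank}C(:,\mathcal J)\geqslant2\,\#\mathcal J+\min\{2,\operatorname{rank}C(:,\mathcal J)\}. \tag{2.3}$$

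*Then $[\![A,B,C]\!]$ is a block unique CPD.*

Condition (2.3) says that the nullities of $A(:,\mathcal J)$ and $B(:,\mathcal J)$ add up to at most $\max\{0,\operatorname{rank}C(:,\mathcal J)-2\}$. It thus holds when $A$ and $B$ have full column rank. It also follows from the condition $\text{k-rank}\,A+\text{k-rank}\,B+\operatorname{rank}C\geqslant2N+2$ of [10]. Indeed, a positive sum of nullities is then at most $\operatorname{rank}C-2-(N-\#\mathcal J)$.

**2.3. The equivalence result.** The following lemma plays the role of [9, Lemma 2.12].

**Lemma 2.5.** *Let $(A,B,M,\Xi)$ be admissible, with a block unique CPD. The map $(\hat M,\hat\Xi)\mapsto(A,B,\hat M,\hat\Xi)$ induces a bijection from the equivalence classes of admissible factorizations of $C$ to those of admissible representations of $\mathcal T$.*

*Proof.* The matrices $\boldsymbol a_n\boldsymbol b_n^\top$ are linearly independent, since otherwise a term of the CPD could be absorbed into the others. Hence the matrix $\hat H_r$ determines row $r$ of $\hat\Xi$, and the induced map is injective.

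For surjectivity, let $(\hat A,\hat B,\hat M,\hat\Xi)$ be an admissible representation of $\mathcal T$. Reorder and rescale the columns of $\hat A$, $\hat B$, and $\hat\Xi$ so that $\hat M\hat\Xi=C$ and (2.2) holds. This changes neither admissibility nor the $\hat H_r$.

On a class $\mathcal G$, write $\boldsymbol c_n=\alpha_n\boldsymbol w$. Any two indices of $\mathcal G$ form a small circuit, so the corresponding columns of $\hat\Xi$ have the same one-element support. Thus $\hat{\boldsymbol\xi}_n=\alpha_n\boldsymbol\kappa$ on $\mathcal G$ for some vector $\boldsymbol\kappa$. By (2.2),

$$\sum_{n\in\mathcal G}\alpha_n\hat{\boldsymbol a}_n\hat{\boldsymbol b}_n^\top=\sum_{n\in\mathcal G}\alpha_n\boldsymbol a_n\boldsymbol b_n^\top.$$

Multiplying by $\kappa_r$ and summing over the classes gives $\hat H_r=\sum_n\hat\xi_{rn}\boldsymbol a_n\boldsymbol b_n^\top$. The representation is therefore equivalent to $(A,B,\hat M,\hat\Xi)$. ∎

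**2.4. Uniqueness results from sparse component analysis.** For an admissible pair, put

$$\mathscr A=\{\mathcal S(\mathcal J):\mathcal J\text{ is a small circuit of }C\}.$$

Since any $q$ atoms are independent, this is the family of [9, Definition 2.17] with parameter $q$. There, $\Xi$ is called *sufficiently rich* if each singleton of $[R]$ is an intersection of members of $\mathscr A$. Beyond $p/2$ this no longer implies uniqueness (Example 3.2). We replace it as follows.

**Definition 2.6** (closure condition). Let $\mathscr L$ be the smallest family containing $\mathscr A\cup\{\varnothing\}$ such that

$$\mathcal I,\mathcal I'\in\mathscr L,\quad\#(\mathcal I\cup\mathcal I')<p\quad\Longrightarrow\quad\mathcal I\cup\mathcal I'\in\mathscr L,\quad\mathcal I\cap\mathcal I'\in\mathscr L.$$

Column $n$ is *isolated* if no member of $\mathscr A$ contains $\mathcal S_n$. The *closure condition* holds if

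- (C1) $\{r\}\in\mathscr L$ for every $r\in[R]$, and
- (C2) $\#\mathcal S_n\leqslant p-m$ for every isolated column $n$.

All members of $\mathscr L$ have fewer than $p$ elements. The next notion is needed only for the converse.

**Definition 2.7** (localization). The matrix $\Xi$ is *localized* if, for each non-isolated column $n$, there is $\mathcal F_n\in\mathscr L$ such that $\mathcal S_n\subseteq\mathcal F_n\subseteq\mathcal I$ for every $\mathcal I\in\mathscr A$ containing $\mathcal S_n$.

Localization is automatic if $\#\mathcal S_n>2q-p$ for all $n$. In that case the members of $\mathscr A$ containing $\mathcal S_n$ have pairwise unions of size at most $2q-\#\mathcal S_n<p$, so their successive intersections lie in $\mathscr L$. This covers all patterns when $2q\leqslant p$. For $q\leqslant m$, it also covers all patterns with exactly $m$ nonzero entries per column.

**Theorem 2.8.** *Let $(A,B,M,\Xi)$ be admissible, and let $[\![A,B,M\Xi]\!]$ be block unique, for instance by (2.3).*

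*(a) If the closure condition holds, then $(A,B,M,\Xi)$ is unique.*

*(b) Suppose that $m\geqslant\max\{2,q,p/2\}$ and that $\Xi$ is localized. If the closure condition fails, then $\mathcal T$ has infinitely many inequivalent admissible representations.*

*Proof.* By Lemma 2.5, it suffices to prove both statements for the pair $(M,\Xi)$.

*Part (a).* Let $(\hat M,\hat\Xi)$ be an admissible factorization of $C$. The small circuits depend only on $C$. Applying (2.1) to both pairs shows that $V_{\mathcal I}$ is spanned by atoms of $\hat M$ for every $\mathcal I\in\mathscr A$.

Suppose that $V_{\mathcal I}$ and $V_{\mathcal I'}$ have this property and that $\#(\mathcal I\cup\mathcal I')<p$. The columns of $M(:,\mathcal I\cup\mathcal I')$ are independent, so

$$V_{\mathcal I}+V_{\mathcal I'}=V_{\mathcal I\cup\mathcal I'},\qquad V_{\mathcal I}\cap V_{\mathcal I'}=V_{\mathcal I\cap\mathcal I'}.$$

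The sum has dimension less than $p$. By Lemma A.1(3) applied to $\hat M$, both subspaces are spanned by atoms of $\hat M$. The property therefore holds throughout $\mathscr L$. By (C1), we may reorder and rescale so that $\hat M=[M\ \ M']$. Pad $\Xi$ with zero rows, so that $\hat M\boldsymbol\xi_n=\hat M\hat{\boldsymbol\xi}_n$ for all $n$.

If $n$ is isolated, the two supports together have at most $(p-m)+m=p$ elements by (C2). Lemma A.1(2) gives $\hat{\boldsymbol\xi}_n=\boldsymbol\xi_n$.

If $n$ is not isolated, then $\boldsymbol c_n$ lies in the span of a small circuit by (2.1). It is thus a combination of at most $q$ other columns, and $n$ belongs to a small circuit $\mathcal J$. By (2.1), both $\boldsymbol\xi_n$ and $\hat{\boldsymbol\xi}_n$ use only atoms in $\operatorname{Im}C(:,\mathcal J)$. These atoms are independent by Lemma A.1(1), so again $\hat{\boldsymbol\xi}_n=\boldsymbol\xi_n$.

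Since $\hat\Xi$ has no zero row, $M'$ is empty and the pairs are equivalent.

*Part (b).* We construct competitors by splitting each atom into as many copies as $\mathscr L$ permits.

*Step 1: labels.* A *label* is a pair $(r,\mathcal F)$ in which $\mathcal F$ is inclusion-minimal among the members of $\mathscr L$ containing $r$. For $\mathcal I\in\mathscr L$, let $\Lambda(\mathcal I)$ be the set of labels with $\mathcal F\subseteq\mathcal I$. The map $(r,\mathcal F)\mapsto r$ sends $\Lambda(\mathcal I)$ onto $\mathcal I$. It is also injective. If $(r,\mathcal F)$ and $(r,\mathcal F')$ are in $\Lambda(\mathcal I)$, then $\#(\mathcal F\cup\mathcal F')<p$, so $\mathcal F\cap\mathcal F'\in\mathscr L$, and minimality gives $\mathcal F=\mathcal F'$. Hence

$$\#\Lambda(\mathcal I)=\#\mathcal I\qquad(\mathcal I\in\mathscr L). \tag{2.4}$$

When $\#(\mathcal I\cup\mathcal I')<p$, this bijection shows that $\Lambda(\mathcal I\cup\mathcal I')=\Lambda(\mathcal I)\cup\Lambda(\mathcal I')$. Also $\Lambda(\mathcal I\cap\mathcal I')\subseteq\Lambda(\mathcal I)$. Induction along the construction of $\mathscr L$ now gives

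$$\text{every label belongs to }\Lambda(\mathcal I)\text{ for some }\mathcal I\in\mathscr A. \tag{2.5}$$

For non-isolated $n$, take $\mathcal F_n$ from Definition 2.7. For isolated $n$, choose $\mathcal F_n\in\mathscr L$ with $\mathcal S_n\subseteq\mathcal F_n$ and $\#\mathcal F_n\leqslant p-m$ if such a set exists. Let $\mathcal N$ be the set of isolated columns for which none exists. Every chosen $\mathcal F_n$ has at most $\max\{q,p-m\}\leqslant m$ elements.

*Step 2: atoms.* The columns of $\hat M$ are

- one vector $\boldsymbol v_x\in V_{\mathcal F}$ for each label $x=(r,\mathcal F)$, and
- vectors $\boldsymbol u_{n,1},\dots,\boldsymbol u_{n,m}\in\mathbb C^K$ with sum $\boldsymbol c_n$, for each $n\in\mathcal N$.

These choices form an affine space. Each $r\in[R]$ lies in some $\mathcal S_n$, so it either has a label or lies in $\mathcal S(\mathcal N)$. Since $\#\mathcal S(\mathcal N)\leqslant m\,\#\mathcal N$, the matrix $\hat M$ has at least $R\geqslant p$ columns.

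We claim that generically $\text{k-rank}\,\hat M\geqslant p$. It suffices to show that each selection of $p$ columns is independent for at least one choice. Let $\mathcal X$ be the set of selected labels. Let $\mathcal J$ consist of those $n\in\mathcal N$ for which all $m$ vectors are selected, so that

$$\#\mathcal X+m\,\#\mathcal J\leqslant p\leqslant2m.$$

For $n\in\mathcal J$, replace $\boldsymbol u_{n,m}$ by $\boldsymbol c_n$, which preserves the span. All remaining selected vectors $\boldsymbol u_{n,i}$ can be prescribed arbitrarily. As $p\leqslant K$, we only need to make

$$\{\boldsymbol v_x:x\in\mathcal X\}\cup\{\boldsymbol c_n:n\in\mathcal J\} \tag{2.6}$$

independent. If $\#\mathcal J=2$, then $\mathcal X=\varnothing$. The two columns are independent, since otherwise they would form a small circuit and would not be isolated.

Let $\#\mathcal J\leqslant1$. We use Rado's theorem [14]: a finite family of subspaces has linearly independent representatives if and only if, for every $j$, any $j$ of them span a space of dimension at least $j$. We apply it to the spaces $V_{\mathcal F}$ of the labels in $\mathcal X$ and the line through $\boldsymbol c_n$, if $\mathcal J=\{n\}$.

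Take $\mathcal X'\subseteq\mathcal X$, and let $\mathcal W$ be the union of the sets $\mathcal F$ occurring in $\mathcal X'$. If $\#\mathcal W\geqslant p$, then $\dim V_{\mathcal W}\geqslant p$, and Rado's inequality holds with or without the line. Otherwise $\mathcal W\in\mathscr L$ and $\mathcal X'\subseteq\Lambda(\mathcal W)$, so (2.4) gives

$$\dim V_{\mathcal W}=\#\mathcal W\geqslant\#\mathcal X'.$$

The inequality can then fail only if $\mathcal J=\{n\}$, $\boldsymbol c_n\in V_{\mathcal W}$, and $\#\mathcal W=\#\mathcal X'\leqslant p-m$. But Lemma A.1(2) would then give $\mathcal S_n\subseteq\mathcal W$, contrary to $n\in\mathcal N$. This proves the claim.

*Step 3: coefficients.* Fix a generic choice. By (2.4), the vectors $\boldsymbol v_x$ with $x\in\Lambda(\mathcal I)$ form a basis of $V_{\mathcal I}$ for each $\mathcal I\in\mathscr L$. For $n\notin\mathcal N$, expand $\boldsymbol c_n$ in the basis indexed by $\Lambda(\mathcal F_n)$. For $n\in\mathcal N$, use $\boldsymbol c_n=\sum_i\boldsymbol u_{n,i}$. This defines $\hat\Xi$ with $\hat M\hat\Xi=C$ and between one and $m$ nonzero entries per column.

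Let $\mathcal J$ be a small circuit and $\mathcal I=\mathcal S(\mathcal J)$. Localization gives $\mathcal F_n\subseteq\mathcal I$ for all $n\in\mathcal J$. Thus $\hat\Xi(:,\mathcal J)$ is supported on the $\#\mathcal J-1$ rows in $\Lambda(\mathcal I)$. It uses all of them, because $C(:,\mathcal J)$ has rank $\#\mathcal J-1$. This proves non-degeneracy. Together with (2.5), it also shows that $\hat\Xi$ has no zero row. Hence $(\hat M,\hat\Xi)$ is admissible.

*Step 4: inequivalence.* If (C2) fails, then $\mathcal N\neq\varnothing$. If $\{r\}\notin\mathscr L$, then either $r\in\mathcal S(\mathcal N)$ or there is a label $(r,\mathcal F)$ with $\#\mathcal F\geqslant2$. Since $m\geqslant2$, in each case some atom of $\hat M$ ranges over a space of dimension at least two. Generically this atom avoids any prescribed finite set of lines. No finite list of equivalence classes can therefore contain all the pairs constructed. ∎

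*Remark 2.9.* For an admissible pair, the small circuits are the minimal sets $\mathcal J$ with $\#\mathcal S(\mathcal J)<\#\mathcal J\leqslant q+1$. The closure condition thus depends only on the zero pattern of $\Xi$. For fixed $p$ it can be checked in time polynomial in $N$ and $R$. As in [9], it can be tested on a computed decomposition and is not imposed on competitors.

*Remark 2.10.* The proof also locates the ambiguity. Under the hypotheses of (b), $\boldsymbol m_r$ occurs up to scale in every admissible representation if and only if $\{r\}\in\mathscr L$. When $\mathcal N\neq\varnothing$, our competitors contain several terms with the same matrix $\hat H_r$. This is allowed both here and in [9, Theorem 2.18].

**2.5. Sparsity up to half the Kruskal rank.** We now return to the setting of [9].

**Corollary 2.11.** *Let $p\geqslant3$ and $q=\lfloor p/2\rfloor$. Suppose that $(A,B,M,\Xi)$ is admissible for $m=\lfloor p/2\rfloor$ and has a block unique CPD. Then it is unique for $m=\lceil p/2\rceil$ if and only if $\Xi$ is sufficiently rich.*

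*Proof.* Apply Theorem 2.8 with $m=\lceil p/2\rceil$. Localization and (C2) are automatic, so it remains to compare (C1) with richness. Members of $\mathscr A$ containing $r$ have pairwise unions of size at most $2q-1<p$. Their successive intersections lie in $\mathscr L$, so richness implies (C1).

Conversely, let $s\neq r$. The property "$r\in\mathcal I$ implies $s\in\mathcal I$" is preserved by unions and intersections. If $\{r\}\in\mathscr L$, some member of $\mathscr A$ must therefore contain $r$ but not $s$. This gives richness. ∎

For even $p\geqslant4$, the sufficient condition of [9] is thus necessary. For odd $p$, it characterizes uniqueness in a larger candidate set than that of [9]. In the smaller set the problem changes character.

**Theorem 2.12.** *Fix $m\geqslant3$, $2\leqslant q\leqslant m$, and $p\geqslant2m+1$. Deciding whether an admissible representation is unique is coNP-hard, even when $A$, $B$, and $M$ are identity matrices and $\Xi$ has entries in $\{0,1,2,3,4\}$.*

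The proof is in section A.2. For $q=m=\lfloor p/2\rfloor$, only $p=2,3,5$ remain. If $p\leqslant3$, then $m=1$ and the atoms are the distinct column directions of $C$, so every admissible pair is unique (cf. [9, Theorem 2.14]). The last case is proved in section A.3.

**Proposition 2.13.** *Let $p=5$ and $m=q=2$, and let $(M,\Xi)$ be admissible. Generate a set $\mathcal P\subseteq[R]$ and a family $\mathscr E$ of two-element sets by applying the following rules until nothing changes.*

- *(i) If $\{r\}\in\mathscr A$, put $r$ in $\mathcal P$. Put every two-element member of $\mathscr A$ in $\mathscr E$.*
- *(ii) If $r$ lies in two members of $\mathscr E$, put $r$ in $\mathcal P$.*
- *(iii) Let $\mathcal S_n=\{r,s\}$ with $r\in\mathcal P$ and $s\neq r$. If $s$ lies in a member of $\mathscr E$, or if $s\in\mathcal S_{n'}\subseteq\{r,s\}$ for some $n'\neq n$, put $\{r,s\}$ in $\mathscr E$.*
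- *(iv) Let $t\in\mathcal P$ and $\mathcal Z_t=\{s:\{s,t\}\in\mathscr E\}$. If $\boldsymbol e_s$ is a combination of columns of $\Xi$ having exactly two nonzero entries, both in $\mathcal Z_t$, put $s$ in $\mathcal P$.*

*Then $(M,\Xi)$ is unique if and only if $\mathcal P=[R]$.*

## 3. Implications for blind source separation

**3.1. Problem formulation.** Let $z_1,\dots,z_N\in\mathbb C$ be distinct poles. Consider the sources $s_r(t)=\sum_n\xi_{rn}z_n^t$, observed through $M$ at times $0\leqslant t<T$. Let $Z_\tau$ be the $\tau\times N$ Vandermonde matrix with entries $z_n^t$, $0\leqslant t<\tau$. The source and observation matrices are

$$S=\Xi Z_T^\top,\qquad Y=MS=CZ_T^\top.$$

Recovery is *unique* under a list of assumptions if every instance that satisfies them and produces $Y$ has the same $(M,S)$ up to a scaled permutation. Competitors may have other poles and other values of $N$ and $R$. We do not require the sources to be linearly independent.

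**3.2. How many sensors are needed?** In both examples, $R\geqslant K=p$ and $q=m$. The matrix $M$ and the nonzero entries of $\Xi$ are generic, so the pair is admissible by Lemma A.3.

**Example 3.1.** Let $m=K-1$, and give each source two poles of its own. All other poles may be shared arbitrarily among at most $K-1$ sources each. Every singleton belongs to $\mathscr A$. Each shared column forms a small circuit with one private column of each of its sources, so no column is isolated. The pair is therefore unique. For the same model, [9, Remark 3.5] allows sharing among only $\lfloor K/2\rfloor$ sources.

Now add a pole shared by $K$ sources. Its column $\boldsymbol c$ is a generic vector of $\mathbb C^K$. It lies in no small circuit, and $[M\ \ \boldsymbol c]$ still has Kruskal rank $K$. Declaring this pole a separate source gives an inequivalent admissible factorization. The bound $m\leqslant p-1$ is thus optimal.

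**Example 3.2.** Private poles are not needed. Let $2\leqslant m<K$ and arrange the sources on a cycle. To each interval of $m$ consecutive sources, assign $m+1$ poles shared by exactly those sources. Then $N=(m+1)R$, the family $\mathscr A$ consists of these intervals, and no column is isolated.

If $K\geqslant m+2$, neighboring intervals of length $\ell\leqslant m$ have a union of size $\ell+1<p$ and meet in an interval of length $\ell-1$. By induction (C1) holds, and the pair is unique. If $K=m+1$, then $\mathscr L=\mathscr A\cup\{\varnothing\}$. The pair is then not unique by Theorem 2.8(b), although it is sufficiently rich. The exact threshold is $K=m+2$.

**3.3. Unique recoverability results.** The next theorem combines the factorization results with Prony's classical argument. Its bound $2N-\operatorname{rank}C+1$ for finding the poles is known from array processing [17].

**Theorem 3.3.** *Consider the following assumptions:*

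- *(I) every source has a pole, and each pole occurs in at least one and at most $m$ sources;*
- *(II) $T>N$, and $C\odot Z_{T-N}$ has full column rank;*
- *(III) $\text{k-rank}\,M\geqslant p$;*
- *(IV) $(M,\Xi)$ is non-degenerate up to parameter $q$.*

*An instance satisfying (I)–(IV) and the closure condition is the unique recovery under (I)–(IV). If $m\geqslant\max\{2,q,p/2\}$ and $\Xi$ is localized, the closure condition is also necessary.*

*Given (I) and (III), assumption (II) holds whenever $T\geqslant2N-\operatorname{rank}C+1$. For fixed $C$ and generic poles, it holds if and only if*

$$T\geqslant N+\max_{\varnothing\neq\mathcal J\subseteq[N]}\frac{\#\mathcal J}{\operatorname{rank}C(:,\mathcal J)}. \tag{3.1}$$

*Proof.* Take two instances satisfying (II) with the same $Y$. By symmetry, assume $\hat N\leqslant N$. Let $g(z)=\prod_j(z-\hat z_j)=\sum_kg_kz^k$. For $0\leqslant t<T-N$, the columns $\boldsymbol y(t)$ of $Y$ satisfy

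$$0=\sum_kg_k\,\boldsymbol y(t+k)=\sum_ng(z_n)z_n^t\,\boldsymbol c_n.$$

By (II), $g(z_n)=0$ for all $n$, so the poles coincide. As $Z_T$ has full column rank, $\hat C=C$ after reordering, and $S$ determines $\Xi$. Conversely, every admissible factorization of $C$ gives an instance satisfying (I)–(IV). Unique recovery is therefore equivalent to uniqueness of $(M,\Xi)$. The first two assertions follow from the statements for pairs proved in Theorem 2.8.

Let $D=\operatorname{diag}(z_n)$ and $U_\tau=\ker(C\odot Z_\tau)=\bigcap_{0\leqslant t<\tau}\ker CD^t$. If $U_{\tau+1}=U_\tau$, this space is $D$-invariant and hence spanned by unit vectors. It is then zero, because $C$ has no zero column. Thus the dimensions decrease strictly from $N-\operatorname{rank}C$ until they vanish, and $U_\tau=0$ for $\tau\geqslant N-\operatorname{rank}C+1$.

Finally, put $\tau=T-N$. The columns of $C\odot Z_\tau$ indexed by $\mathcal J$ have rank at most $\tau\operatorname{rank}C(:,\mathcal J)$, so (II) implies (3.1). Conversely, Edmonds' theorem [6] states that the columns of $C$ can be partitioned into $\tau$ independent sets if $\#\mathcal J\leqslant\tau\operatorname{rank}C(:,\mathcal J)$ for all $\mathcal J$. Substitute one common value for the poles in each set, with different values for different sets. The $\tau$ resulting Vandermonde vectors are independent, so $C\odot Z_\tau$ has full column rank at this point. Some maximal minor is therefore a nonzero polynomial in the poles. ∎

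In Example 3.2, order the columns so that the left endpoints of their intervals run cyclically through $[R]$. Any $K$ consecutive columns have distinct left endpoints and are generically independent by Lemma A.3. Hence $T=N+\lceil N/K\rceil$ suffices for generic poles. With 20 sources and $m=8$, recovery is unique from 10 sensors and 198 samples, where [9, Theorem 3.4] requires 16 sensors and 360 samples.

## 4. Conclusions and future work

Half the Kruskal rank is not a barrier to uniqueness of non-degenerate $(L_r,L_r,1)$-decompositions. A closure condition on the sparsity pattern suffices for all $m<p$, and it is exact for localized patterns when $m\geqslant\max\{2,q,p/2\}$. For $q=m\geqslant3$, uniqueness can be read off the pattern at $p=2m$ and is coNP-hard to decide from $p=2m+1$ on.

We have not found an exact criterion for patterns that are not localized (see Example B.1), or for $m=2$ and $p\geqslant6$. Stability under noise also remains open.

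## Appendix A. Supporting technical results

**A.1. Supporting results for Theorem 2.8.**

**Lemma A.1.** *Let $\text{k-rank}\,M\geqslant p$.*

1. *The atoms lying in a subspace of dimension less than $p$ are independent.*
2. *If $M\boldsymbol x=M\boldsymbol y$ and the union of the supports of $\boldsymbol x$ and $\boldsymbol y$ has at most $p$ elements, then $\boldsymbol x=\boldsymbol y$.*
3. *If $U$ and $U'$ are spanned by atoms and $\dim(U+U')<p$, then $U+U'$ and $U\cap U'$ are spanned by atoms.*

*Proof.* A subspace of dimension less than $p$ contains fewer than $p$ atoms, which gives (1). Statement (2) follows from $M(\boldsymbol x-\boldsymbol y)=0$. In (3), the atoms in $U+U'$ form a basis by (1), and $U$ and $U'$ are spanned by subsets of this basis. ∎

**Lemma A.2.** *Suppose that $C$ has no zero column. Definition 2.1 is equivalent to the following condition from [9]: whenever $1\leqslant j\leqslant q$, $\#\mathcal J=j+1$, and $\#\mathcal S(\mathcal J)>j$, either $\text{k-rank}\,\Xi(:,\mathcal J)<j$ or $\operatorname{rank}C(:,\mathcal J)=j+1$.*

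*Proof.* A circuit of size $j+1$ violates both alternatives. The stated condition thus gives $\#\mathcal S(\mathcal J)\leqslant j$, and equality holds because the circuit has rank $j$.

Conversely, assume Definition 2.1 and let $\mathcal J$ violate both alternatives. It contains a circuit $\mathcal J'$ of $C$, and the columns of $\Xi(:,\mathcal J')$ are dependent since $\#\mathcal S(\mathcal J')<\#\mathcal J'$. As $\text{k-rank}\,\Xi(:,\mathcal J)\geqslant j$, we get $\mathcal J'=\mathcal J$ and $\#\mathcal S(\mathcal J)=j$. ∎

**Lemma A.3.** *Fix the supports $\mathcal S_n$, and choose $M$ and the nonzero entries of $\Xi$ generically. Then $\text{k-rank}\,M=\min\{K,R\}$. Any at most $K$ columns of $C$ whose supports have distinct representatives are independent. The pair is non-degenerate up to parameter $K-1$.*

*Proof.* The first statement holds because the relevant minors are nonzero polynomials. For the second, specialize the columns of $\Xi$ to the unit vectors of the representatives, and choose the corresponding atoms independent. This again exhibits a nonzero minor.

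By Hall's theorem, a circuit $\mathcal J$ with at most $K$ elements must then contain a set $\mathcal J'$ with $\#\mathcal S(\mathcal J')<\#\mathcal J'$. This set is dependent, so $\mathcal J'=\mathcal J$. Comparing with the rank gives $\#\mathcal S(\mathcal J)=\#\mathcal J-1$. ∎

*Proof of Proposition 2.4.* We follow the proof of [12, Theorem 2]. A multiset of nonzero vectors is *connected* if it has no partition into two nonempty parts whose spans form a direct sum. By [12, Corollary 10], a connected multiset of $k\geqslant2$ rank-one third-order tensors, whose factors span spaces of dimensions $d_1,d_2,d_3$, satisfies $k+1\geqslant d_1+d_2+d_3$.

Take any CPD $[\![\hat A,\hat B,\hat C]\!]$ of the tensor. Form the multiset of the $N$ given terms and the negatives of the terms of this CPD. Split it into connected components. Their spans form a direct sum, so each component sums to zero and has at least two elements.

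Suppose that a component contains the given terms indexed by $\mathcal J$ and the competing terms indexed by $\hat{\mathcal J}$. Minimality of the CPD gives $\#\hat{\mathcal J}\leqslant\#\mathcal J$, so $\mathcal J\neq\varnothing$. By (2.3),

$$2\#\mathcal J+1\geqslant\#\mathcal J+\#\hat{\mathcal J}+1\geqslant d_1+d_2+d_3\geqslant2\#\mathcal J+\min\{2,\operatorname{rank}C(:,\mathcal J)\}.$$

Equality must hold throughout. Hence $\#\hat{\mathcal J}=\#\mathcal J$ and $d_3=\operatorname{rank}C(:,\mathcal J)=1$. The given decomposition is therefore a CPD. Matching and rescaling the terms within each component gives $\hat C=C$. Summing over the components in a class $\mathcal G$ gives (2.2). ∎

**A.2. Proof of Theorem 2.12.** We reduce 3-SAT to non-uniqueness.

*Step 1: a constraint system.* Consider variables with values in $\{0,1,2\}$, some of which are declared *binary* and restricted to $\{0,1\}$. A constraint forbids one combination $u=i$, $v=j$ of allowed values, where $u\neq v$ and $(i,j)\neq(0,0)$. The zero assignment is always a solution. We show that finding out whether there is another is NP-hard.

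Take a formula in $x_1,\dots,x_k$, $k\geqslant2$. Read the values $0,1,2$ of $x_i$ as unassigned, true, and false. Cyclically in $i$, forbid $x_i=0$, $x_{i+1}=j$ for $j=1,2$. The $x_i$ are then all zero or all nonzero.

For each clause $\ell_0\vee\ell_1\vee\ell_2$, add a variable $\gamma$. Forbid $\gamma=i$ together with the value that makes $\ell_i$ false. For $i=1,2$, also forbid $\gamma=i$ when the variable of $\ell_i$ is unassigned. If all $x_i$ vanish, so do all $\gamma$. Otherwise each $\gamma$ must select a true literal. Thus a nonzero solution exists exactly when the formula is satisfiable.

View the constraints as the edges of a multigraph on the variables. We may assume that it has no cycle of length at most four. To arrange this, write each constraint as $u=i$, $v=j$ with $i\neq0$. Replace it by four new binary variables and the six constraints

$$u=i\Rightarrow w_1=1,\qquad w_h=1\Rightarrow w_{h+1}=1\ \ (h=1,2,3),$$
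$$w_4=1\Rightarrow u\neq0,\qquad w_2=1\Rightarrow v\neq j.$$

Each forbids a single combination other than $(0,0)$, and all cycles now have length at least five. An old solution extends by setting all $w_h=1$ if $u=i$, and all $w_h=0$ otherwise. A new solution restricts to an old one, and any $w_h=1$ forces $u\neq0$. The existence of a nonzero solution is therefore unchanged.

*Step 2: the matrix.* Give each variable $v$ its own coordinate plane $P_v$, with unit vectors $\boldsymbol x_{v,1}$ and $\boldsymbol x_{v,2}$. Put $\boldsymbol x_{v,0}=\boldsymbol x_{v,1}+\boldsymbol x_{v,2}$. Give each constraint $e$ a further $m-3$ unit vectors $\boldsymbol f_{e,h}$. The columns of $C=\Xi$ are

- $\boldsymbol x_{v,1}+h\boldsymbol x_{v,2}$ for each $v$ and $h=2,3,4$;
- two copies of $\boldsymbol x_{v,2}$ for each binary $v$, and two copies of each $\boldsymbol f_{e,h}$;
- $\boldsymbol c_e=\boldsymbol x_{u,i}+\boldsymbol x_{v,j}+\sum_h\boldsymbol f_{e,h}$ for each constraint $e$ forbidding $u=i$, $v=j$.

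If necessary, add coordinates with doubled unit columns until $K=R\geqslant p$. Take $M=I_R$ and $A=B=I_N$. Each column has at most $m$ nonzero entries, since $(i,j)\neq(0,0)$.

No small circuit contains a column $\boldsymbol c_e$. Such a circuit would contain a copy of each $\boldsymbol f_{e,h}$, leaving at most four further columns, including $\boldsymbol c_e$. Its constraints would form a nonempty forest, which has two leaves. At a leaf $v$, the component $\boldsymbol x_{v,i}$ must be cancelled by columns lying in $P_v$. None of these is proportional to $\boldsymbol x_{v,i}$, so two are needed. This requires at least five further columns, a contradiction.

The small circuits are therefore pairs of equal unit vectors and triples spanning a plane $P_v$. Hence the representation is admissible.

*Step 3: the competitors.* By (2.1), any admissible $\hat M$ contains a basis of each $P_v$ and a multiple of each doubled unit vector. By Lemma A.1(1), each $P_v$ contains only two atoms, so these atoms form a basis of $\mathbb C^R$. Every column of $C$ has at most $m+1$ nonzero coordinates in this basis. Since $p\geqslant2m+1$, Lemma A.1(2) shows that these coordinates are the corresponding column of $\hat\Xi$. There are thus no further atoms.

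The column $\boldsymbol c_e$ has at most $m$ nonzero coordinates exactly when $\boldsymbol x_{u,i}$ or $\boldsymbol x_{v,j}$ is proportional to an atom. Conversely, any choice of bases of the $P_v$ that has this property for all $e$, and includes $\boldsymbol x_{v,2}$ for binary $v$, gives an admissible pair.

A nonzero solution $\varphi$ yields such a choice, namely $\{\boldsymbol x_{v,i}:i\neq\varphi(v)\}$. The resulting pair is not equivalent to $(M,\Xi)$. Conversely, take an inequivalent admissible pair. For each $v$, choose $\varphi(v)$ so that $\boldsymbol x_{v,\varphi(v)}$ is not proportional to an atom, with $\varphi(v)\neq0$ whenever possible. Then $\varphi$ is a nonzero solution. By Lemma 2.5, the representation is unique exactly when the formula is unsatisfiable. ∎

**A.3. Proof of Proposition 2.13.** We use the following fact about any admissible pair with these parameters.

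$(*)$ *If $\boldsymbol c_n$, $\boldsymbol c_{n'}$, and $\boldsymbol m_r$ are pairwise non-proportional and span a plane, then $\mathcal S_n\cup\mathcal S_{n'}=\{r,s\}$ for some $s\neq r$ that lies in both supports.*

Indeed, Lemma A.1(2) gives $\boldsymbol\xi_{n'}=\alpha\boldsymbol\xi_n+\beta\boldsymbol e_r$ with $\alpha\beta\neq0$. The supports agree and are nonempty outside $r$, and one of them contains $r$.

*Sufficiency.* Fix an admissible competitor. We show by induction that its atoms span $V_{\{r\}}$ for $r\in\mathcal P$ and $V_{\mathcal I}$ for $\mathcal I\in\mathscr E$. Rules (i) and (ii) are handled as in Theorem 2.8(a).

In the first case of (iii), we may assume $\{s,t\}\in\mathscr E$ with $t\neq r$. Expand $\boldsymbol c_n$ in $\boldsymbol m_r$ and the two competing atoms of $V_{\{s,t\}}$. By Lemma A.1(2), this is its column of $\hat\Xi$, which has at most two nonzero entries. Hence $\boldsymbol m_s$ is proportional to a competing atom. In the second case, $\boldsymbol c_n$ and $\boldsymbol c_{n'}$ are non-proportional by non-degeneracy, and we apply $(*)$ to the competitor.

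In (iv), the competitor has, up to scale, the atoms $\boldsymbol m_t$ and $\boldsymbol m_s+\lambda_s\boldsymbol m_t$ for $s\in\mathcal Z_t$. A column with two-element support $\{r,s\}\subseteq\mathcal Z_t$ expands in three of them. Lemma A.1(2) forces $\xi_{rn}\lambda_r+\xi_{sn}\lambda_s=0$. Thus $\lambda_s=0$ whenever $\boldsymbol e_s$ is a combination of such columns.

If $\mathcal P=[R]$, the competitor contains all atoms of $M$. Lemma A.1(2) and the absence of zero rows then give equivalence.

*Necessity.* Suppose that $\mathcal P\neq[R]$, and put $\mathcal U=\mathcal P\cup\bigcup\mathscr E$. By (ii), each $s\in\mathcal U\setminus\mathcal P$ has a unique partner $s'$ with $\{s,s'\}\in\mathscr E$. Consider the equations

$$\xi_{rn}\lambda_r+\xi_{sn}\lambda_s=0\qquad\text{for }\mathcal S_n=\{r,s\}\subseteq\mathcal U\setminus\mathcal P,\quad r\neq s,\quad r'=s'. \tag{A.1}$$

The common partner lies in $\mathcal P$ by (ii), and the system decouples according to this partner. By (iv), no unknown vanishes on all solutions. Choose a solution with $\lambda_s\neq0$ for all $s\in\mathcal U\setminus\mathcal P$. Put $\boldsymbol v_s=\boldsymbol m_s+\varepsilon\lambda_s\boldsymbol m_{s'}$ for these $s$, and $\boldsymbol v_s=\boldsymbol m_s$ for $s\in\mathcal P$.

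Call a column *covered* if it occurs in (A.1), or if its support lies in $\mathcal P$ or in a member of $\mathscr E$. For small $\varepsilon$, each covered column is a combination of at most two of the $\boldsymbol v_s$. For each uncovered column, add two generic atoms with that column as their sum. There are at least $R$ atoms in total, since every index outside $\mathcal U$ lies in an uncovered support.

We check that the Kruskal rank is generically at least five. As in (2.6), take $\mathcal X\subseteq\mathcal U$ and a set $\mathcal J$ of uncovered columns with $\#\mathcal X+2\#\mathcal J\leqslant5$. It suffices to rule out that the corresponding vectors $\boldsymbol v_s$ and $\boldsymbol c_n$ are dependent for every $\varepsilon$. For $\mathcal J=\varnothing$, take $\varepsilon=0$.

Let $\mathcal J=\{n\}$. Dependence at $\varepsilon=0$ gives $\mathcal S_n\subseteq\mathcal X$. Since $n$ is uncovered, rule (iii) shows that $\mathcal S_n=\{r,s\}\subseteq\mathcal U\setminus\mathcal P$, with $r,s,r',s'$ distinct. Subtracting $\boldsymbol c_n$ from $\xi_{rn}\boldsymbol v_r+\xi_{sn}\boldsymbol v_s$ gives

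$$\xi_{rn}\lambda_r\boldsymbol m_{r'}+\xi_{sn}\lambda_s\boldsymbol m_{s'}\in\operatorname{span}\{\boldsymbol v_x:x\in\mathcal X\}$$

for small $\varepsilon\neq0$. The $\boldsymbol v_x$ remain independent at $\varepsilon=0$, so this also holds there. Lemma A.1(2) gives $r',s'\in\mathcal X$, contradicting $\#\mathcal X\leqslant3$.

Let $\mathcal J=\{n,n'\}$. The two columns are non-proportional by (i). Dependence thus means that $\mathcal X=\{r\}$ and that $\boldsymbol v_r$ lies in their span for all $\varepsilon$. If $r\notin\mathcal P$, this span is $V_{\{r,r'\}}$, so both columns are covered. If $r\in\mathcal P$, they are covered by $(*)$ and (iii). Both cases are contradictions.

By (i), the columns of each small circuit are encoded on the rows of its original support, so the new pair is non-degenerate. An index enters $\mathcal U$ only through (i) or (iii), and the circuit or column in that rule uses its new atom. Hence there is no zero row, and the pair is admissible. For small generic $\varepsilon$ and $s\notin\mathcal P$, no new atom is proportional to $\boldsymbol m_s$. The pair is therefore not equivalent to $(M,\Xi)$. ∎

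## Appendix B. An illustrative example

**Example B.1.** Localization cannot be omitted from Theorem 2.8(b). Take $p=3$, $m=q=2$, $A=B=I_6$, $M=I_3$, and

$$\Xi=\begin{bmatrix}1&0&0&1&1&0\\0&1&0&1&0&1\\0&0&1&0&1&1\end{bmatrix}.$$

The family $\mathscr L$ consists of $\varnothing$ and the three two-element sets. Thus (C1) fails, and $\Xi$ is not localized. However, each column $\boldsymbol e_r$ belongs to two small circuits whose spans meet in the line through $\boldsymbol e_r$. By (2.1), every admissible competitor has an atom on this line. No column is isolated, so the rest of the proof of Theorem 2.8(a) applies and the representation is unique.

## References

[1] M. Aharon, M. Elad, and A. M. Bruckstein, *On the uniqueness of overcomplete dictionaries, and a practical way to retrieve them*, Linear Algebra Appl., 416 (2006), pp. 48–67.

[2] J. E. Cohen and N. Gillis, *Identifiability of complete dictionary learning*, SIAM J. Math. Data Sci., 1 (2019), pp. 518–536.

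[3] L. De Lathauwer, *Decompositions of a higher-order tensor in block terms—Part II: Definitions and uniqueness*, SIAM J. Matrix Anal. Appl., 30 (2008), pp. 1033–1066.

[4] L. De Lathauwer, *Blind separation of exponential polynomials and the decomposition of a tensor in rank-$(L_r,L_r,1)$ terms*, SIAM J. Matrix Anal. Appl., 32 (2011), pp. 1451–1474.

[5] I. Domanov and L. De Lathauwer, *On uniqueness and computation of the decomposition of a tensor into multilinear rank-$(1,L_r,L_r)$ terms*, SIAM J. Matrix Anal. Appl., 41 (2020), pp. 747–803.

[6] J. Edmonds, *Minimum partition of a matroid into independent subsets*, J. Res. Nat. Bur. Standards, 69B (1965), pp. 67–72.

[7] C. J. Garfinkle and C. J. Hillar, *On the uniqueness and stability of dictionaries for sparse representation of noisy signals*, IEEE Trans. Signal Process., 67 (2019), pp. 5884–5892.

[8] P. Georgiev, F. Theis, and A. Cichocki, *Sparse component analysis and blind source separation of underdetermined mixtures*, IEEE Trans. Neural Netw., 16 (2005), pp. 992–996.

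[9] N. Govindarajan, E. N. Epperly, and L. De Lathauwer, *$(L_r,L_r,1)$-decompositions, sparse component analysis, and the blind source separation problem*, manuscript, June 2021. Published as *$(L_r,L_r,1)$-decompositions, sparse component analysis, and the blind separation of sums of exponentials*, SIAM J. Matrix Anal. Appl., 43 (2022), doi:10.1137/21M1426444. Statement numbers refer to the manuscript.

[10] X. Guo, S. Miron, D. Brie, and A. Stegeman, *Uni-mode and partial uniqueness conditions for CANDECOMP/PARAFAC of three-way arrays with linearly dependent loadings*, SIAM J. Matrix Anal. Appl., 33 (2012), pp. 111–129.

[11] C. J. Hillar and F. T. Sommer, *When can dictionary learning uniquely recover sparse data from subsamples?*, IEEE Trans. Inform. Theory, 61 (2015), pp. 6290–6297.

[12] B. Lovitz and F. Petrov, *A generalization of Kruskal's theorem on tensor decomposition*, Forum Math. Sigma, 11 (2023), e27. Statement numbers refer to arXiv:2103.15633.

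[13] K. Peng, J. Kleinberg, and N. Garg, *A testable theory of atomic features*, arXiv:2610.05794, 2026.

[14] R. Rado, *A theorem on independence relations*, Quart. J. Math., 13 (1942), pp. 83–89.

[15] M. Sitharam, M. Tarifi, and M. Wang, *Combinatorial rigidity of incidence systems and application to dictionary learning*, arXiv:1603.04109, 2016.

[16] A. M. Tillmann, *On the computational intractability of exact and approximate dictionary learning*, IEEE Signal Process. Lett., 22 (2015), pp. 45–49.

[17] M. Wax and I. Ziskind, *On unique localization of multiple sources by passive sensor arrays*, IEEE Trans. Acoust. Speech Signal Process., 37 (1989), pp. 996–1000.
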